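\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newcommand\St{\mathcal{S}}
\newcommand\A{\mathcal{A}}
\newcommand\B{\mathcal{B}}
\newcommand\G{\mathcal{G}}
\newcommand\I{\mathcal{I}}
\newcommand\Act{\mathfrak{A}}
\newcommand\E{\mathbf{E}}
\newcommand\Prob{\mathbf{P}}
\newcommand\eps{\varepsilon}
\newcommand\Jvis{J_{\mathrm{vis}}}

\newtheorem{prop}{Property}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{define}{Definition}

\title{The Optimal Cost of Skipping Events in Coupling From the Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coupling from the past draws exact samples from the stationary distribution of a Markov chain, such as the Glauber dynamics on independent sets. Varloot, Bu\v{s}i\'c and Bouillard proved that it remains exact, and terminates, when the events that leave the bounding chain unchanged are skipped.

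We determine the cost of sampling with skipping. Let $K$ be the mean number of active events in one forward run of the bounding chain. Let $J$ be the mean number of moves of the stationary chain during a period equal to the mean coupling time. We give an exact sampler that generates at most $J+7K$ events on average. Among black-box samplers, the coefficient of $J$ and the order of the term in $K$ are optimal in the worst case.

For independent sets the cost is at most $9K$, on all graphs and at all fugacities. For bounded degree and fugacity at least $1$, it is within a constant factor of the best black-box cost on each individual graph.
\end{abstract}

\section{Introduction}

A set of vertices of a graph is \emph{independent} when it spans no edge. Random independent sets model the configurations of a hard-core gas and the schedules of a wireless network. In both cases a set $I$ has probability proportional to $\lambda^{|I|}$, and a large fugacity $\lambda$ favours large sets. This law is the stationary distribution of the Glauber dynamics.

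Coupling from the past (CFTP) \cite{PW96} turns such a dynamics into an exact sampler, and bounding chains \cite{H04} spare it from following every initial state. Its cost is governed by the mean coupling time $T$ of the bounding chain. For instance, the read-once version of Wilson \cite{W00} generates $8T$ events on average to produce one sample. When $\lambda$ is large, however, almost all of these events are \emph{passive}: they do not change the bounding chain.

Along a single trajectory, passive events need not be generated \cite{BKL75}. In CFTP the matter is more delicate, because the same events are read from several starting points. Pin, Bu\v{s}i\'c and Gaujal \cite{PBG11} showed that they can be skipped without bias. Varloot, Bu\v{s}i\'c and Bouillard \cite{VBB15} then introduced \emph{oracle skipping}, which draws directly among the active events. Their main result, Theorem~2 of \cite{VBB15}, states that the sampler is exact and that its expected number of iterations is finite. It does not bound the number of events generated. Their Property~12 asserts, under an extra monotonicity assumption, a bound in terms of the number of iterations and of the mean number $K$ of active events in a forward run. We shall see that this bound can fail.

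Our main contribution is a quantitative and optimal form of that theorem. Let $\rho$ be the probability that the stationary chain moves in one step, and put $J=\rho T$. Theorem~\ref{thm:main} gives an exact sampler that generates at most
$$J+7K$$
events on average. It needs only the hypotheses used in the proof in \cite{VBB15}, and no knowledge of $K$, $J$ or $T$. There is no term for the number of iterations, which in \cite{VBB15} can be arbitrarily large while $K+J$ stays bounded. Theorem~\ref{thm:once} gives a variant of cost $2J+8K$ that stores no events and does not require the bounding chain to respect inclusion. Both algorithms use the blocks of Wilson \cite{W00}. What we add is the analysis in terms of $K$ and $J$, and an extra pass that brings the coefficient of $J$ down to $1$.

We then show that this cannot be improved. Theorem~\ref{thm:lower} is a lower bound, valid instance by instance, for every exact sampler that treats the chain as a black box. Over the instances with $K\le k$ and $J\le j$, the best possible cost lies between $\max(k,j-1)$ and $j+7k$ (Corollary~\ref{cor:tight}). The same theorem shows that a sampler that does not skip needs at least $T$ events, which makes precise a remark of Wilson \cite[Section~5]{W00}. We know of no earlier lower bound for skipping.

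For independent sets we prove $J\le 2K$, so that an exact sample costs a constant number of forward runs. On every graph with an edge, skipping divides the number of events by at least $(1+\lambda)/37$, an effect that \cite{VBB15} analysed for the star. For bounded degree and $\lambda\ge1$, this is the right order (Theorem~\ref{thm:is}). At small fugacity there are faster exact samplers that exploit the structure of the model \cite{FH00}, and these now reach the tree uniqueness threshold \cite{PMS26,ELS26}. They are not black-box samplers, and our lower bounds do not concern them.

Section~\ref{sec:cftp} recalls CFTP. Section~\ref{sec:skip} contains the two algorithms and the lower bounds. Section~\ref{sec:is} treats independent sets, and Section~\ref{sec:concl} concludes.

\section{Coupling From the Past}
\label{sec:cftp}

\subsection{Markov Automata and Bounding Chains}

We use the formalism of \cite{VBB15}, in which events are the letters of an alphabet.

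\begin{define}[Markov automaton]
A \emph{Markov automaton} $\A=(\St,A,D,\cdot)$ consists of a finite set $\St$ of at least two states, a finite alphabet $A$, a distribution $D$ of full support on $A$, and an action $(x,a)\mapsto x\cdot a$ of letters on states. Reading i.i.d.\ letters of law $D$ defines a Markov chain on $\St$.
\end{define}

Actions extend to words from left to right. We write $u_{(s,t]}$ for the word $u_{s+1}\cdots u_t$, which is empty if $s=t$.

\begin{define}[Bounding chain]
A \emph{bounding chain} is a family $\B$ of non-empty subsets of $\St$, containing $\St$ and the singletons, with an action $\circ:\B\times A\to\B$ such that
$$B\cdot a\subseteq B\circ a\qquad\text{and}\qquad \{x\}\circ a=\{x\cdot a\}.$$
It is \emph{funnelling} \cite{KM00} if $B\subseteq B'$ implies $B\circ a\subseteq B'\circ a$. A word $w$ is \emph{coupling} if $\St\circ w$ is a singleton. A \emph{system} is a Markov automaton with a bounding chain that has a coupling word.
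\end{define}

The condition on singletons is a normalisation. Imposing it changes nothing before coupling and preserves funnelling. Funnelling is not listed as a hypothesis in \cite{VBB15}, but their Theorem~2 relies on it through the proof of their Property~11.

For i.i.d.\ letters $u_t$ of law $D$ and $B\in\B$, let $\tau(B)$ be the least $t\ge0$ for which $B\circ u_{(0,t]}$ is a singleton. Put
$$T(B)=\E[\tau(B)],\qquad \tau=\tau(\St),\qquad T=T(\St).$$
In a funnelling system, a word with a coupling factor is itself coupling, and so $T<\infty$.

\subsection{The Stationary Trajectory}

\begin{prop}[\cite{PW96}]\label{p:cftp}
A system has a unique stationary distribution $\pi$. If $(u_t)_{t\in\mathbb Z}$ are i.i.d.\ of law $D$, there are states $X_t\sim\pi$ such that $X_t$ is a function of $(u_s)_{s\le t}$ and $X_t=X_{t-1}\cdot u_t$. In particular, $\St\circ u_{(s,t]}=\{x\}$ implies $X_t=x$.
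\end{prop}

\begin{proof}
A fixed coupling word almost surely occurs before $t$. For all $s$ far enough in the past, $\St\cdot u_{(s,t]}$ is therefore a singleton $\{X_t\}$ that does not depend on $s$. Starting the chain at time $s$ from any stationary law and letting $s\to-\infty$ shows that this law is that of $X_t$.
\end{proof}

We also need a classical occupation identity \cite[Chapter~2]{AF02}.

\begin{prop}\label{p:occ}
Let $(v_t)_{t\ge1}$ be adapted to a filtration $(\G_t)$, with $v_{t+1}\sim D$ independent of $\G_t$. Let $\sigma\le\sigma'$ be finite stopping times with $\E[\sigma'-\sigma]<\infty$. Let $Y_\sigma$ be a $\G_\sigma$-measurable state, and put $Y_{t+1}=Y_t\cdot v_{t+1}$ for $t\ge\sigma$. If $Y_{\sigma'}$ has the same law as $Y_\sigma$, then for all $x$ and $a$,
$$\E\,\#\{t\in[\sigma,\sigma'):Y_t=x,\ v_{t+1}=a\}=\pi(x)\,D(a)\,\E[\sigma'-\sigma].$$
\end{prop}

\begin{proof}
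Let $m(x)$ be the mean number of visits to $x$ during $[\sigma,\sigma')$. The event $\{\sigma\le t<\sigma',\,Y_t=x\}$ is in $\G_t$, so the left-hand side equals $m(x)D(a)$. Summing over the pairs with $x\cdot a=y$ gives the mean number of visits to $y$ during $(\sigma,\sigma']$. This is $m(y)$, because $Y_\sigma$ and $Y_{\sigma'}$ have the same law. Thus $m$ is an invariant measure of total mass $\E[\sigma'-\sigma]$.
\end{proof}

\subsection{Blocks}

A \emph{block} is a word of i.i.d.\ letters of law $D$ whose random length $\ell$ is independent of the letters. It is \emph{good} if it is coupling, which happens with probability $p=\Prob\{\tau\le\ell\}$. We assume $p>0$ and $\E[\ell]<\infty$.

Let $W_1,W_2,\dots$ be i.i.d.\ blocks, and let $i_1<i_2$ be the indices of the first two good ones. The concatenation $v=W_1W_2\cdots$ has i.i.d.\ letters, independent of the lengths. Let $\G_t$ be generated by all the lengths and by $v_{(0,t]}$. For $j=1,2$, start the bounding chain from $\St$ at the beginning of $W_{i_j}$. Let $\sigma_j$ be the position in $v$ at which it couples, and $x_j$ its state at that position.

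Part (a) below is the principle of read-once CFTP \cite{W00}.

\begin{prop}\label{p:blocks}
\begin{enumerate}
\item[(a)] The sequences $(W_{i_1},W_{i_1-1},\dots,W_1)$ and $(W_{i_1},W_{i_1+1},\dots,W_{i_2-1})$ have the same law. The concatenation of either one sends all states to a single state, of law $\pi$.
\item[(b)] The times $\sigma_1<\sigma_2$ are stopping times of $(\G_t)$, the states $x_1$ and $x_2$ have the same law, and $\E[\sigma_2-\sigma_1]=\E[\ell]/p$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Each sequence consists of a block conditioned to be good, followed by a geometric number of blocks conditioned not to be good, all independent. The left-infinite word $\cdots W_3W_2W_1$ has i.i.d.\ letters, so Property~\ref{p:cftp} gives the law of the final state.

(b) Given the lengths, the word $v_{(0,t]}$ determines whether $\sigma_j\le t$. The blocks $W_{i_1}$ and $W_{i_2}$ have the same law. Hence so do $x_1$ and $x_2$, and so do the numbers $e_1$ and $e_2$ of letters left in these blocks after $\sigma_1$ and $\sigma_2$. These numbers are integrable, and
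$$\sigma_2-\sigma_1=|W_{i_1+1}|+\dots+|W_{i_2}|+e_1-e_2.$$
Wald's identity gives the mean.
\end{proof}

\section{Skipping}
\label{sec:skip}

We first fix the cost model, then give the two algorithms, and end with the lower bounds.

\subsection{Oracle Skipping and Its Cost}

A letter $a$ is \emph{active} for $B\in\B$ if $B\circ a\ne B$, and \emph{passive} otherwise. Let $\Act(B)$ be the set of active letters. We say that $a$ \emph{moves} $x$ if $x\cdot a\neq x$. When $T<\infty$, define
$$K=\E\,\#\{1\le t\le\tau: u_t\in\Act(\St\circ u_{(0,t-1]})\},\qquad
\rho=\sum_{x\in\St}\pi(x)\,D(\Act(\{x\})),\qquad J=\rho T.$$
Thus $K$ is the mean forward coupling time with oracle skipping. Clearly $1\le K\le T$ and $J\le T$.

\begin{define}[Generic sampler]
A \emph{generic sampler} is a randomized algorithm that sees sets and letters only through arbitrary names, and initially holds only the set $\St$. A \emph{filter} is a Boolean combination of sets $\Act(B)$, for sets $B$ that it holds; $A$ itself is a filter. The sampler may
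\begin{itemize}
\item compute $B\circ a$ for a set and a letter that it holds, and test whether a set is a singleton;
\item evaluate $D(F)$ for a filter $F$;
\item \emph{draw} a letter from $D(\,\cdot\mid F)$, for a filter with $D(F)>0$.
\end{itemize}
It ends by returning a singleton that it holds. It is \emph{exact} if, on every funnelling system, it halts almost surely with an output of law $\pi$. Its \emph{cost} is its number of draws. It \emph{does not skip} if $A$ is the only filter it uses.
\end{define}

CFTP with bounding chains, read-once CFTP and Algorithm~3 of \cite{VBB15} can all be written in this form. The lower bounds will count only draws. For the upper bounds we also count the other operations, with unit cost for arithmetic and for generating a Bernoulli or geometric variable.

\paragraph{Partly known words.}
As in \cite{VBB15}, a letter that was skipped may have to be revealed later. Here we also remember how many letters were skipped. A stored word is a list of \emph{pieces}. A piece is either a known letter or a \emph{gap}, that is, an interval of positions with a filter $F$ known to contain all of its letters. A fresh interval is a gap with filter $A$.

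The procedure $\textsc{Scan}(B,s,t)$ reads $u_{(s,t]}$ from left to right, starting from the set $B$. A known letter is simply applied to $B$. On a gap of length $m$ with filter $F$, the procedure generates a geometric variable $g\ge1$ of parameter $D(\Act(B)\mid F)$, with $g=\infty$ if this parameter is $0$.
\begin{itemize}
\item If $g>m$, the gap gets the filter $F\setminus\Act(B)$ and the scan goes past it.
\item If $g\le m$, the first $g-1$ positions become a gap with filter $F\setminus\Act(B)$. The $g$-th letter is drawn from $D(\,\cdot\mid F\cap\Act(B))$, stored, and applied to $B$. The scan goes on with the rest of the gap, which keeps the filter $F$.
\end{itemize}
A scan started from $\St$ stops as soon as its set is a singleton, or else at $t$. A scan started from a singleton stops at $t$. The procedure returns the set and the position reached.

\begin{prop}\label{p:scan}
Any adaptively chosen sequence of scans has the same law as if its answers were read from an i.i.d.\ word $u$ drawn in advance. A scan draws only at positions whose letter is active for its current set.
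\end{prop}

\begin{proof}
Draw $u$ in advance and read the answers from it. We claim that, given the answers so far, the unknown letters are independent, each with law $D$ conditioned on the filter of its gap. This holds initially. Each step asks for the position and the value of the first letter of a gap that lies in $\Act(B)$. By the claim, the answer has the conditional law that the procedure simulates. Each possible answer is an intersection of conditions on individual letters, namely the conditions recorded, so the claim is preserved.
\end{proof}

The procedure $\textsc{Clock}()$ scans a separate, fresh, infinite gap from $\St$ and returns the number of positions read. It produces an independent copy of $\tau$ at mean cost $K$.

\subsection{CFTP with Oracle Skipping}

Algorithm~\ref{alg:three} makes three passes. The first goes back in time, block by block, until it meets a good block. The second goes forward and restarts the bounding chain from $\St$ each time it couples. The third follows the Markov chain itself, from the last of these couplings to time $0$.

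The second pass is not needed for exactness. It limits the third pass to the moves that the bounding chain has not yet forgotten.

\begin{algorithm}[ht]
\caption{Three-Pass CFTP with Oracle Skipping}
\label{alg:three}
\begin{algorithmic}
\State $t\gets0$
\Repeat \Comment{Pass 1: find a good block}
 \State $\ell\gets\textsc{Clock}()$
 \State add the gap $(t-\ell,t]$, with filter $A$, to the stored word
 \State $(B,s)\gets\textsc{Scan}(\St,t-\ell,t)$
 \State $t\gets t-\ell$
\Until{$|B|=1$}
\Repeat \Comment{Pass 2: find a late coupling}
 \State $(Y,s^*)\gets(B,s)$
 \State $(B,s)\gets\textsc{Scan}(\St,s^*,0)$
\Until{$|B|>1$}
\State $(Y,s)\gets\textsc{Scan}(Y,s^*,0)$ \Comment{Pass 3: follow the state}
\State \Return $Y$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
On every funnelling system, Algorithm~\ref{alg:three} halts almost surely and its output has law $\pi$. Its mean cost is at most
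$$J+7K.$$
Its mean total number of operations is $O(K+J)$, and each of its filters involves at most three sets.
\end{thm}

\begin{proof}
By Property~\ref{p:scan} we may assume that $(u_t)$ is drawn in advance, independently of the clocks. Let $(X_t)$ be its stationary trajectory. The words examined in Pass~1 are i.i.d.\ blocks whose length $\ell$ is an independent copy of $\tau$. So $\E[\ell]=T$, and $p=\Prob\{\tau\le\ell\}\ge1/2$ by symmetry. Pass~1 therefore ends almost surely. Pass~2 ends because $s^*$ increases at each iteration. By Property~\ref{p:cftp} we always have $Y=\{X_{s^*}\}$ during Pass~2, so the output is $\{X_0\}$, and $X_0\sim\pi$.

\emph{Cost of Pass 1.} An iteration makes $K$ draws on average for the clock, and at most $K$ for the scan. The iterations are i.i.d., and their number is a stopping time of mean $1/p\le2$. By Wald's identity the mean cost is at most $4K$.

\emph{Cost of Pass 2.} The cost is at most the number of letters that are active for the set being scanned. This number is a function of the sequence of blocks. By Property~\ref{p:blocks}(a), we may compute its mean on $W_{i_1}\cdots W_{i_2-1}$, which is a factor of $v$ ending before position $\sigma_2$.

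Put $c_0=\sigma_1$, and let $c_m$ be the least $t$ such that $v_{(c_{m-1},t]}$ is coupling. Call $v_{(c_{m-1},c_m]}$ the $m$-th cycle, and let $k_m$ be its number of active letters when it is read from $\St$. Let $M$ be the least $m$ with $c_m\ge\sigma_2$. Pass~2 reads only letters of the first $M$ cycles. The event $\{M\ge m\}=\{c_{m-1}<\sigma_2\}$ is in $\G_{c_{m-1}}$, and so it is independent of the $m$-th cycle. Summing over $m$ gives
$$\E\Big[\sum_{m=1}^M k_m\Big]=K\,\E[M]\qquad\text{and}\qquad \E[c_M-\sigma_1]=T\,\E[M].$$
The $M$-th cycle starts before $\sigma_2$. By funnelling, it ends no later than the coupling of a bounding chain started from $\St$ at time $\sigma_2$. Hence $\E[c_M-\sigma_2]\le T$. Property~\ref{p:blocks}(b) now gives $T\,\E[M]\le T/p+T\le 3T$. The mean cost is at most $3K$.

\emph{Cost of Pass 3.} For the final value of $s^*$, the word $u_{(s^*,0]}$ is not coupling. By funnelling, $u_{(t,0]}$ is not coupling for any $t\in(s^*,0]$. A draw at position $t$ requires $X_t\ne X_{t-1}$. The cost is therefore at most
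$$\sum_{t\le0}\mathbf 1\{X_t\ne X_{t-1}\}\;\mathbf 1\{u_{(t,0]}\text{ is not coupling}\},$$
an expression in which $s^*$ no longer appears. The first indicator depends only on the letters up to $t$, and the second only on later letters. They are independent, so the mean of the sum is
$$\sum_{k\ge0}\rho\,\Prob\{\tau>k\}=\rho T=J.$$

The three passes add up to at most $J+7K$.

Finally, each block starts as one piece and costs at least one draw, and each draw adds at most two pieces. Each pass goes through the stored word at most once, with $O(1)$ operations per piece and per draw. The number of operations is thus proportional to the number of draws. Each position is scanned at most three times, which bounds the size of the filters.
\end{proof}

\subsection{A Read-Once Variant}

At the price of a factor $2$ on $J$, we can dispense with the stored word, the geometric variables and funnelling. Algorithm~\ref{alg:once} applies skipping to the interleaved form of read-once CFTP \cite{W00}. The set $C$ plays the role of the clock, $B$ tests whether the current block is good, and $Y$ carries the state.

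\begin{algorithm}[ht]
\caption{Read-Once CFTP with Oracle Skipping}
\label{alg:once}
\begin{algorithmic}
\Repeat
 \State $(B,Y)\gets\textsc{Race}(\St)$
\Until{$|B|=1$}
\Repeat
 \State $Z\gets Y$
 \State $(B,Y)\gets\textsc{Race}(Z)$
\Until{$|B|=1$}
\State \Return $Z$
\Statex
\Function{Race}{$Z$}
 \State $B\gets\St$, \ $C\gets\St$, \ $Y\gets Z$
 \Repeat
  \State $F\gets\Act(B)\cup\Act(Y)$
  \If{a coin of bias $D(F)/\big(D(F)+D(\Act(C))\big)$ shows heads}
   \State draw $a$ from $D(\,\cdot\mid F)$; \ $B\gets B\circ a$; \ $Y\gets Y\circ a$
  \Else
   \State draw $a$ from $D(\,\cdot\mid\Act(C))$; \ $C\gets C\circ a$
  \EndIf
 \Until{$|C|=1$, or $|B|=|Z|=1$}
 \State \Return $(B,Y)$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:once}
On every system with $T<\infty$, funnelling or not, Algorithm~\ref{alg:once} halts almost surely and its output has law $\pi$. Its mean cost is at most $2J+8K$. It stores four elements of $\B$ and makes $O(1)$ operations per draw.
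\end{thm}

\begin{proof}
Consider a race without skipping. At each step, a fair coin decides whether a fresh letter of law $D$ is applied to $C$, or is appended to a word $W$ and applied to $B$ and $Y$. The race ends when $C$ is a singleton. The procedure \textsc{Race} is this process with the steps that change none of $B$, $C$, $Y$ deleted. The only other difference is that the last race of the algorithm is cut short once $B$ couples, which does not affect the output.

The length of $W$ depends only on the coins and on the letters given to $C$, so $W$ is a block. Each letter given to $C$ is preceded on average by one letter of $W$, so $\E|W|=T$. The block is good exactly when $B$ couples before $C$, and so $p=1/2$ by symmetry. The algorithm returns $\St\circ W_{i_1}\cdots W_{i_2-1}$, whose element has law $\pi$ by Property~\ref{p:blocks}(a).

There are $\E[i_2]=4$ races on average. On average, each one uses at most $K$ draws for $C$, and at most $K$ letters that are active for a non-singleton $B$. By Wald's identity these contribute at most $8K$. Every other draw is a letter of $v_{(\sigma_1,\sigma_2]}$ that moves the trajectory started from $x_1$ at time $\sigma_1$. This trajectory is at $x_2$ at time $\sigma_2$. By Properties~\ref{p:occ} and~\ref{p:blocks}(b), its mean number of moves is $\rho T/p=2J$.
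\end{proof}

\subsection{Lower Bounds}

Hiding a rarely entered state is a classical way to defeat an exact sampler \cite{AGT92}. We use the bounding sets themselves as hidden states. They survive for as long as the bounding chain takes to couple, and they can be added without changing the probability of any filter.

\begin{define}[Admissible map]
A map $H:\St\times A\to\B$ is \emph{admissible} if, for all $x$ and $a$,
\begin{enumerate}
\item[(i)] $x\cdot a\in H(x,a)$;
\item[(ii)] $H(x,a)\subseteq B$ for every $B\in\B$ such that $x\in B$ and $B\circ a=B$.
\end{enumerate}
\end{define}

The value $H(x,a)=\{x\cdot a\}$ always satisfies both conditions.

\begin{thm}\label{thm:lower}
Let $Q$ be the mean cost of an exact generic sampler on a funnelling system. For every admissible $H$,
$$Q\ \ge\ \sum_{x\in\St}\sum_{a\in A}\pi(x)\,D(a)\,T(H(x,a)).$$
If the sampler does not skip, then $Q\ge T$.
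\end{thm}

\begin{proof}
\emph{A perturbed automaton.} Call the given system $\A$. For $0<\eps<1$, we define an automaton $\A_\eps$ whose state space is $\B$. Call the singletons \emph{real} states and the other elements of $\B$ \emph{hidden} states. Each $a\in A$ is replaced by two letters: $a$, of probability $(1-\eps)D(a)$, and $\bar a$, of probability $\eps D(a)$. They act by
$$B*a=B\circ a,\qquad B*\bar a=B\circ a\ \text{ if }|B|>1,\qquad \{x\}*\bar a=H(x,a).$$

\emph{Its bounding chain.} For $B\in\B$, put $\widehat B=\{B'\in\B:B'\subseteq B\}$. Then $\widehat\St$ is the whole state space of $\A_\eps$, and $\widehat B$ is a singleton if and only if $B$ is one. The bounding sets of $\A_\eps$ are all the non-empty $Y\subseteq\B$. For $b\in\{a,\bar a\}$, put
$$Y\diamond b=(Y*b)\ \cup\ \bigcup\big\{\widehat{B\circ a}: B\in\B,\ |B|>1,\ \widehat B\subseteq Y\big\}.$$
This set contains $Y*b$, equals $Y*b$ when $Y$ is a singleton, and is non-decreasing in $Y$. Since $\circ$ is funnelling,
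\begin{align}
\widehat B\diamond a&=\widehat{B\circ a}&&\text{for all }B\in\B,\label{eq:plain}\\
\widehat B\diamond\bar a&=\widehat{B\circ a}\cup\{H(x,a):x\in B\}&&\text{if }|B|>1.\label{eq:bar}
\end{align}
By \eqref{eq:plain}, a coupling word of $\A$ is coupling for $\A_\eps$. So $\A_\eps$ is a funnelling system, and the sampler is exact on it. Let $\pi_\eps$ be its stationary distribution.

\emph{The filters are unchanged.} We claim that each of $a$ and $\bar a$ is active for $\widehat B$ if and only if $a$ is active for $B$. For the letter $a$, this is \eqref{eq:plain}. Consider $\bar a$.

Suppose $B=\{x\}$. If $x\cdot a=x$, then $H(x,a)=\{x\}$ by (ii). If $x\cdot a\ne x$, then $H(x,a)\ne\{x\}$ by (i). This proves the claim for singletons.

Suppose $|B|>1$. If $B\circ a=B$, then (ii) and \eqref{eq:bar} give $\widehat B\diamond\bar a=\widehat B$. By (i), any singleton $H(x,a)$ equals $\{x\cdot a\}$, so the real states in \eqref{eq:bar} are exactly the $\{y\}$ with $y\in B\circ a$. Hence $B\circ a\neq B$ implies $\widehat B\diamond\bar a\ne\widehat B$. The claim is proved.

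\emph{Comparing the two runs.} In $\A_\eps$, give $\widehat B$ the name that $B$ has in $\A$, and let the unbarred letters keep their names. Until a barred letter is drawn, the sampler holds only sets of the form $\widehat B$, by \eqref{eq:plain}. By the claim, each of its filters then consists of a filter $F$ of $\A$ and the barred copies of the letters of $F$, and has probability $D(F)$. A draw from it amounts to drawing from $D(\,\cdot\mid F)$ and barring the result with probability $\eps$.

We can thus couple the runs on $\A$ and $\A_\eps$ by marking each draw of the former independently with probability $\eps$. The two runs agree until the first marked draw. If no draw is marked, the output on $\A_\eps$ is a real state. Therefore
\begin{equation}\label{eq:up}
\pi_\eps(\text{hidden})\le\eps Q.
\end{equation}

\emph{The mass of the hidden states.} Let $(X_t)$ be the stationary trajectory of $\A_\eps$. For $k\ge0$, $x\in\St$ and $a\in A$, consider the following event: $X_{-k-1}=\{x\}$, $u_{-k}=\bar a$, the word $u_{(-k,0]}$ has no barred letter, and $H(x,a)\circ u_{(-k,0]}$ is not a singleton. These events are disjoint, and $X_0$ is hidden on each of them. Hence
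\begin{equation}\label{eq:down}
\pi_\eps(\text{hidden})\ \ge\ \eps\sum_{x,a}\pi_\eps(\{x\})\,D(a)\sum_{k\ge0}(1-\eps)^k\,\Prob\{\tau(H(x,a))>k\}.
\end{equation}
At $\eps=0$ the chain on $\B$ still has a unique stationary law, since a coupling word sends every $B$ to the same singleton. This law is $\pi$, carried by the real states. Every limit point of $\pi_\eps$ as $\eps\to0$ is stationary for that chain, so $\pi_\eps(\{x\})\to\pi(x)$. Combining \eqref{eq:up} and \eqref{eq:down}, dividing by $\eps$ and letting $\eps\to0$ gives the first bound.

Admissibility was used only to show that the filters are unchanged. If the only filter is the whole alphabet, we may take $H(x,a)=\St$ for all $x$ and $a$, and we get $Q\ge T$.
\end{proof}

The last bound is attained: CFTP that extends the past one letter at a time draws exactly $T$ letters on average. We now show that both terms of Theorem~\ref{thm:main} are needed.

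\begin{cor}\label{cor:tight}
Let $k,j\ge2$ be integers, and consider the funnelling systems with $K\le k$ and $J\le j$. Algorithm~\ref{alg:three} has mean cost at most $j+7k$ on all of them. Every exact generic sampler has mean cost at least $\max(k,j-1)$ on one of them.
\end{cor}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. We give one system for each lower bound.

First let $\St=\{0,\dots,k\}$, with equally likely letters $a_1,\dots,a_k$. The letter $a_i$ sends $i$ to $i-1$ and fixes the other states. The non-singleton bounding sets are the $\{0,\dots,i\}$ with $i\ge1$. Only $a_i$ is active for this set, and it removes $i$. This system is funnelling, with $K=k$ and $J=0$. No singleton can be constructed before all $k$ letters have been drawn.

Next put $\delta=1/j$ and $\phi=1-\delta-\delta^2$, and let $\St=\{0,1,2,3\}$. There are three letters:
\begin{itemize}
\item $f$, of probability $\phi$, exchanges $0$ and $1$ and fixes $2$ and $3$;
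\item $g$, of probability $\delta$, sends every state to $2$;
\item $r$, of probability $\delta^2$, sends every state to $0$.
\end{itemize}
The non-singleton bounding sets are $\St$ and $\St'=\{0,1,2\}$, with
$$\St\circ f=\St,\qquad \St\circ g=\St'\circ g=\St'\circ f=\St',\qquad \St\circ r=\St'\circ r=\{0\}.$$
This system is funnelling, with $K\le2$ and $T=T(\St')=\delta^{-2}$. The states $0$, $1$ and $2$ are moved with probabilities $1-\delta^2$, $1$ and $\delta^2$. Also $\pi(\{0,1\})=\delta/(1+\delta)$ and $\pi(3)=0$. It follows that $\rho=\delta-\delta^2\pi(0)$, and $J=j-\pi(0)\in[j-1,j]$.

Put $H(x,a)=\St'$ if $a$ moves $x$, and $H(x,a)=\{x\}$ otherwise. This map is admissible, and Theorem~\ref{thm:lower} gives $Q\ge\rho\,T(\St')=J$.
\end{proof}

\paragraph{Property 12 of \cite{VBB15}.}
That property assumes that the probability that the $(t+1)$-th letter is passive for $B_t=\St\circ u_{(0,t]}$ increases with $t$. It concludes that the final contracted word of their algorithm has mean length at most $2(\E[N]+K)$, where $N$ is the number of iterations. The four-state system above is a counterexample for small $\delta$.

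Indeed, $B_t=\St$ with probability $\phi^t$, and $B_t\subseteq\{0,1\}$ with probability $(1-\phi^t)\delta/(1+\delta)$. The next letter is thus active with probability
$$\delta+\delta^2\phi^t-\delta^2\,\Prob\{B_t=\{0\}\},\qquad\text{where}\quad \Prob\{B_t=\{0\}\}=\delta^2\sum_{0\le i<t,\ i\text{ even}}\phi^i.$$
This probability decreases strictly, so the assumption holds.

Their $m$-th iteration prepends a fresh word of geometric length, with mean $2^m-1$. Here the algorithm stops as soon as such a word contains $r$. Hence $\E[N]=O(\log(1/\delta))$ and $\Prob\{2^N<1/\delta\}\le2\delta$. Given $N=m$ with $2^m\ge1/\delta$, the first $r$ is followed by a run of letters $f$ of mean length $\Omega(1/\delta)$, all of them active. The final word therefore has mean length $\Omega(1/\delta)$, while the asserted bound is $O(\log(1/\delta))$. Their Theorem~2 is not affected.

\paragraph{Beyond generic samplers.}
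A cost depending on $K$ alone is unlikely even when the automaton is given explicitly by circuits. Let $\St=\{0,1\}^m$ encode the configurations of a halting deterministic machine that works in polynomial space. One letter performs a step of the machine and fixes the halting configurations. The other, of probability $2^{-m-2}$, resets the machine to its initial configuration. Take $\St$ and the singletons as bounding sets. Then $K=1$, and the final configuration has stationary probability at least $(1-2^{-m-2})^{2^m}\ge3/4$. A sampler with expected time polynomial in $K$ and in the size of the circuits would imply $\mathrm{PSPACE}=\mathrm{BPP}$.

\medskip
In many natural systems, on the other hand, $J$ is controlled by $K$. Call $(x,a)$ a \emph{visible move} if $a$ is active for every $B\in\B$ that contains $x$, and put
$$\Jvis=T\sum_{(x,a)\text{ visible}}\pi(x)\,D(a).$$

\begin{cor}\label{cor:vis}
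On a funnelling system, $\Jvis\le K$, and every exact generic sampler has mean cost at least $\Jvis$.
\end{cor}

\begin{proof}
Let $Y_0$ be an independent copy of the state in which the bounding chain couples. Then $Y_\tau=Y_0\cdot u_{(0,\tau]}$ has the same law as $Y_0$. By Property~\ref{p:occ}, the trajectory from $Y_0$ makes $\Jvis$ visible moves on average up to time $\tau$. It stays inside the bounding chain, so each of these moves is counted in $K$.

For the lower bound, put $H(x,a)=\St$ on visible moves, where (ii) is vacuous, and $H(x,a)=\{x\cdot a\}$ elsewhere. Then apply Theorem~\ref{thm:lower}.
\end{proof}

As an example, take an open network of finite queues that can be emptied, and in which a customer who finds a full buffer is lost. A letter is either an external arrival, or a service that sends a customer to another queue or out of the network. These maps preserve the componentwise order, so the intervals form a funnelling bounding chain, updated through their two endpoints. A service that moves a state of an interval moves its top. An arrival that moves a state of an interval moves its bottom. Every move is thus visible, and Algorithm~\ref{alg:three} has mean cost at most $8K$.

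\section{Independent Sets}
\label{sec:is}

Let $G=(V,E)$ be a simple graph with $n$ vertices, at least one edge, and maximum degree $\Delta$. Let $\I$ be the set of its independent sets, and $N(v)$ the set of neighbours of $v$.

\subsection{Sampling Algorithms}

Given weights $\lambda_v>0$, the Glauber dynamics on $\St=\I$ has two letters per vertex. The \emph{removal} $r_v$ deletes $v$ from $I$. The \emph{addition} $a_v$ inserts $v$ if $N(v)\cap I=\emptyset$. With
$$D(r_v)=\frac1{n(1+\lambda_v)},\qquad D(a_v)=\frac{\lambda_v}{n(1+\lambda_v)},$$
the stationary law is $\pi(I)\propto\prod_{v\in I}\lambda_v$.

We use the bounding chain of \cite{H04}, as in \cite{VBB15}. Its sets are
$$[L,U]=\{I\in\I:L\subseteq I\subseteq U\},$$
where $L\subseteq U$ and no edge joins $L$ to $U$. The intersection of such a set is $L$ and its union is $U$, and $\I=[\emptyset,V]$. The letter $r_v$ deletes $v$ from $L$ and from $U$. The letter $a_v$ inserts $v$ in $L$ if $N(v)\cap U=\emptyset$, and in $U$ if $N(v)\cap L=\emptyset$. Shrinking $[L,U]$ makes the first condition easier and the second harder to meet, so the chain is funnelling. Any word made of all the removals is coupling.

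\begin{thm}\label{thm:is}
For every graph and all weights, $J\le2K$. Algorithms~\ref{alg:three} and~\ref{alg:once} thus have mean cost at most $9K$ and $12K$.

Suppose that all weights equal $\lambda$, and let $\theta=\E_\pi|I|/n$ be the mean density. Then
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:three} has mean cost at most $37\,T/(1+\lambda)$;
\item[(b)] every exact generic sampler has mean cost at least $\theta\,T/(1+\lambda)$;
\item[(c)] every exact generic sampler that does not skip has mean cost at least $T$.
\end{enumerate}
In particular, for $\lambda\ge1$, no exact generic sampler improves on Algorithm~\ref{alg:three} by more than a factor $37(\Delta+2)$ on any graph.
\end{thm}

\begin{proof}
The letter $r_v$ is active for $[L,U]$ exactly when $v\in U$. So $(I,r_v)$ is a visible move whenever $v\in I$. Each move changes $|I|$ by one, so in the stationary chain removals account for exactly half of $\rho$. Hence $\Jvis\ge J/2$, and Corollary~\ref{cor:vis} gives $J\le 2K$.

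Now let all weights equal $\lambda$. Then $J=2\theta T/(1+\lambda)$, so (b) follows from Corollary~\ref{cor:vis}. Part (c) is in Theorem~\ref{thm:lower}.

For (a), Wald's identity shows that there are $T/(1+\lambda)$ removal letters on average up to time $\tau$. The quantity $|L|+|U|$ starts at $n$ and never exceeds $2n$. An active addition raises it by at least $1$, and a removal lowers it by at most $2$. The number of active additions is thus at most $n$ plus twice the number of removals, and
$$K\le n+\frac{3T}{1+\lambda}.$$
Fix an edge $\{v,w\}$. At coupling, $U$ is independent, so $r_v$ or $r_w$ must have occurred. This gives $T\ge n(1+\lambda)/2$, and so $K\le5T/(1+\lambda)$. Since $J\le2T/(1+\lambda)$, Theorem~\ref{thm:main} yields (a).

Finally, writing $N[v]=N(v)\cup\{v\}$,
$$\pi(v\in I)=\lambda\,\pi(I\cap N[v]=\emptyset)\ge\lambda\Big(1-\sum_{w\in N[v]}\pi(w\in I)\Big).$$
Averaging over $v$ gives $\theta\ge\lambda(1-(\Delta+1)\theta)$. For $\lambda\ge1$ this implies $\theta\ge1/(\Delta+2)$.
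\end{proof}

With equal weights, Algorithm~\ref{alg:once} can be implemented by the local updates of \cite{VBB15}. A draw changes one vertex, so neighbour counters and lists of active letters are updated in time $O(\Delta)$. Starting a race takes time $O(n\Delta)$, and $K\ge n$ because every vertex needs an active letter. The expected running time is therefore $O(\Delta K)$.

\subsection{Star Graph}

For the star with equal weights, \cite{VBB15} obtains $K=O(n)$ when $\lambda\ge n$. Their sampler, however, cannot stop before one of its fresh words contains a removal. So it makes at most $m$ iterations with probability at most $2^{m+1}/(1+\lambda)$, and its running time is unbounded in $\lambda$. Our samplers have no such dependence, and the range of $\lambda$ can be extended.

\begin{cor}
On the star with $n\ge2$ vertices and fugacity $\lambda\ge\ln(2n)$, Algorithms~\ref{alg:three} and~\ref{alg:once} make $O(n)$ draws and oracle operations on average, uniformly in $\lambda$.
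\end{cor}

\begin{proof}
The proof of Theorem~\ref{thm:is} gives $K+J\le7T/(1+\lambda)$, so it suffices to show $T\le90\,n(1+\lambda)$. Let each removal occur at rate $1$ and each addition at rate $\lambda$, in continuous time. The mean coupling time becomes $T/(n(1+\lambda))$.

Consider the following three successive events.
\begin{enumerate}
\item The centre receives a removal within one unit of time.
\item The next addition comes within one more unit, and is at a leaf $v$.
\item During the unit that follows this addition, $r_v$ does not occur and every leaf receives an addition.
\end{enumerate}
Their conditional probabilities are at least $1-e^{-1}$, $(1-e^{-1})/2$ and $e^{-1}(1-ne^{-\lambda})\ge e^{-1}/2$. The product exceeds $1/30$.

On these events the centre leaves $U$, and then $v$ enters $L$ and keeps the centre out of $U$. During the last unit, every letter at a leaf puts that leaf in $L$ or out of $U$. So $L=U$ by time $3$. By funnelling, disjoint intervals of length $3$ are independent attempts at coupling, and the mean coupling time is at most $90$.
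\end{proof}

\section{Conclusions}
\label{sec:concl}

Exact sampling with skipping costs $\Theta(K+J)$ events in the worst case, and the leading constant is $1$ when $J$ dominates. The term $J$ counts moves of the Markov chain, which the bounding chain may fail to see. For independent sets and for queueing networks with losses it is at most a constant times $K$, and an exact sample costs a constant number of forward runs.

We have not optimised the constant $7$. We also do not claim that $J+7K$ is the right order on every single system. Instance by instance, our bounds match when $\Jvis$ is of the order of $K+J$, as for independent sets with bounded degree and $\lambda\ge1$. Finding the optimal cost of each individual system remains open.

\begin{thebibliography}{99}

\bibitem{AF02} D.~Aldous and J.~A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.

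\bibitem{AGT92} S.~Asmussen, P.~W. Glynn and H.~Thorisson. Stationarity detection in the initial transient problem. \emph{ACM Trans. Model. Comput. Simul.}, 2(2):130--157, 1992.

\bibitem{BKL75} A.~B. Bortz, M.~H. Kalos and J.~L. Lebowitz. A new algorithm for Monte Carlo simulation of Ising spin systems. \emph{J. Comput. Phys.}, 17:10--18, 1975.

\bibitem{ELS26} \emph{Exact local sampling from coupling independence}. Preprint, arXiv:2612.31093, 2026.

\bibitem{FH00} J.~A. Fill and M.~Huber. The randomness recycler: a new technique for perfect sampling. In \emph{Proc. FOCS}, 2000.

\bibitem{H04} M.~Huber. Perfect sampling using bounding chains. \emph{Ann. Appl. Probab.}, 14(2):734--753, 2004.

\bibitem{KM00} W.~S. Kendall and J.~M{\o}ller. Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. \emph{Adv. Appl. Probab.}, 32(3):844--865, 2000.

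\bibitem{PMS26} \emph{Perfect marginal sampling throughout strict tree uniqueness}. Preprint, arXiv:2612.19537, 2026.

\bibitem{PBG11} F.~Pin, A.~Bu\v{s}i\'c and B.~Gaujal. Acceleration of perfect sampling by skipping events. In \emph{Proc. Valuetools}, 2011.

\bibitem{PW96} J.~G. Propp and D.~B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms}, 9(1--2):223--252, 1996.

\bibitem{VBB15} R.~Varloot, A.~Bu\v{s}i\'c and A.~Bouillard. Speeding up Glauber dynamics for random generation of independent sets. arXiv:1504.04517, 2015.

\bibitem{W00} D.~B. Wilson. How to couple from the past using a read-once source of randomness. \emph{Random Structures Algorithms}, 16(1):85--113, 2000.

\end{thebibliography}

\end{document}
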